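# How Many Steps Does K-step Vector Approximate Survey Propagation Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-step vector approximate survey propagation (KVASP) adds $K$ levels of replica symmetry breaking (RSB) to vector approximate message passing (VAMP). Its Parisi parameters $L_1,\dots,L_K$ are chosen in advance, but the variance carried by each level is set by the iteration and may vanish. We ask which levels survive. We answer this for the state evolution (SE) of the linear model with Gaussian noise, in two regimes.

The first is the onset of RSB at finite temperature, near an attracting fixed point of VAMP's SE, with a compactly supported postulated prior and fixed generic $L_k$. We classify the nearby fixed points and prove that every orbit staying nearby converges. For every $K$, a stable fixed point there has at most two active levels. If the $L_k$ are nondecreasing, as the construction of KVASP requires, it has exactly one and is a fixed point of the one-step SE.

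The second regime is maximum a posteriori (MAP) detection of binary symbols at high signal-to-noise ratio. For the model parameters of the published KVASP experiments, any $K$ and any $L_k\in[0,4]$, we exhibit an invariant low-error region in which all levels but the first vanish geometrically.

## I. Introduction

We consider the recovery of a signal $\boldsymbol x_0\in\mathbb R^N$, with i.i.d. entries of law $p$, from $\boldsymbol y=\boldsymbol H\boldsymbol x_0+\boldsymbol n$. The noise is white Gaussian with variance $v_{\mathsf T}$. The estimator postulates a prior $q$ and a noise variance $v_{\mathsf F}$, both possibly wrong, and uses the posterior proportional to
$$\exp\Big(-\frac{\beta\|\boldsymbol y-\boldsymbol H\boldsymbol x\|^2}{2v_{\mathsf F}}\Big)\prod_{i=1}^Nq^\beta(x_i).$$
The limit $\beta=\infty$ gives MAP estimation.

VAMP [2] is a standard algorithm for this problem. Takahashi and Kabashima [3] found that under mismatch its fixed point becomes unstable at the de Almeida–Thouless (AT) line [4], where replica symmetry breaks. Approximate survey propagation (ASP) [5], its generalized version [6] and its vector version VASP [7] respond by building one step of RSB into the messages.

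Chen, Zhang and Zhu [1] extended VASP to $K$ steps and derived an SE for the resulting algorithm, KVASP. Their construction nests blocks of replicas, so each ratio $L_k/L_{k-1}$ is a positive integer, as is $L_1/\beta$ at finite temperature. Their experiments treat MAP detection of BPSK symbols in a multiple-input multiple-output (MIMO) channel, with $L_1=4$ and with $(L_1,L_2)=(2,4)$.

A level whose variance is zero drops out of KVASP exactly. It is therefore natural to ask how many of the $K$ levels the iteration keeps. This differs from the question raised in [1] of how many steps the posterior needs. Our results are as follows.

- The SE is an exact stretching rule. The levels are laid end to end on an interval, and each is stretched by a local AT index (Lemma 1).
- Near the onset of RSB, for fixed generic $L_k$, the levels exclude one another. A stable fixed point keeps at most two, and only one if the $L_k$ are nondecreasing. We identify the survivors and compute the resulting error (Theorem 1 and Corollary 1).
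- For the parameters of the experiments in [1], every orbit in an explicit low-error region loses all levels but the first (Theorem 2).

The closest earlier work concerns equilibrium, where the $L_k$ are optimized. Janiš [8] derived AT criteria for the individual levels of hierarchical solutions of the Sherrington–Kirkpatrick model. Janiš, Klíč and Ringel [9] expanded these solutions near the AT line and found all levels present, with parameters merging to a common value. That value, which is also familiar from Landau theory [10], is the counterpart of our threshold $L_*$. For $K=1$, the authors of [5] observed that ASP departs from the replica symmetric algorithm at the AT line, and studied its dependence on $L_1$. We know of no earlier analysis of the iteration with several prescribed parameters.

Our calculus for the Parisi equation is standard [11]. The leading-order dynamics is a relative of the integrable Lotka–Volterra systems of [12]. Controlling many variables through one common Riccati equation is an idea known from coupled oscillators [13].

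All our results concern the SE, which is a deterministic recursion. We neither use nor prove its agreement with the finite-dimensional algorithm.

As to notation, $\xi$ is an independent standard Gaussian variable and $\Phi$ is its distribution function. On our variables, a superscript $+$ marks the next iterate. Primes on functions of $(s,h)$ denote derivatives in $h$. The variable $\lambda$ follows the limiting eigenvalue law of $\boldsymbol H^{\mathsf T}\boldsymbol H$.

## II. Reformulation of the State Evolution

**Assumption 1 (Model).** The variable $\lambda\ge0$ is bounded and not constant. The law $p$ has finite moments of all orders and $\mathbb Ex_0^2>0$. Either $\beta<\infty$ and $q^\beta$ is a finite measure whose support is bounded and has at least two points, or $\beta=\infty$ and $q$ is uniform on $\{\pm1\}$.

### A. The Survey as a Diffusion

In terms of the SE variables of [1, Algo. 3], put
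$$a_k=\frac1{\mathtt c^-_{\mathsf x,k}},\qquad \sigma=\hat F_{1\mathsf x},\qquad w_k=\frac{a_{k-1}-a_k}{L_k}=a_{k-1}a_k\mathtt v^-_{\mathsf x,k}.$$
The state is $(a,\sigma,w)$, where $a=a_K$, $\sigma>0$ and $w\in[0,\infty)^K$. Level $k$ is *active* if its width $w_k$ is positive. When $\beta=\infty$ we require $w_1>0$. We allow $L_k=0$ by continuity.

Let $s_k=w_1+\dots+w_k$ and $S=s_K$. Put $L(s)=L_k$ on $(s_{k-1},s_k]$ and $a(s)=a_0-\int_0^sL$. Define $\phi$ by
$$\phi(0,h)=\frac1\beta\log\int e^{\beta(hx-a_0x^2/2)}q^\beta(dx),\qquad \partial_s\phi=\tfrac12\big(\phi''+L(s)\phi'^2\big).\tag{1}$$
For $\beta=\infty$ we take $\phi(0,h)=|h|$.

Start from $h_S=ax_0+\sqrt\sigma\,\xi$, and let $h_s$ diffuse from $s=S$ down to $s=0$ with unit variance and drift $L\phi'$. Evaluating $\phi$ at $(s,h_s)$, set
$$c(s)=\mathbb E\phi'',\quad J(s)=\mathbb E\phi''^2,\quad P(s)=\mathbb E\phi''^3,\quad T(s)=\mathbb E\phi'''^2,\quad b(s)=\frac1{c(s)}-a(s).$$
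The unnormalized mean squared error (MSE) is $\mathsf E=\mathbb E(\phi'(S,h_S)-x_0)^2$.

The spectrum enters through
$$A(b)=\Big(\mathbb E\frac1{b+\lambda/v_{\mathsf F}}\Big)^{-1}-b=\frac{\mathbb E\lambda}{v_{\mathsf F}}-\int\frac{\mu(dt)}{b+t},\qquad b>-\frac{\operatorname{ess\,inf}\lambda}{v_{\mathsf F}}.\tag{2}$$
Here $\mu$ is a positive measure of mass $\operatorname{Var}(\lambda)/v_{\mathsf F}^2$ on the convex hull of the support of $\lambda/v_{\mathsf F}$. This is the Nevanlinna representation of a reciprocal Cauchy transform [14]. In particular, $A'>0>A''$.

### B. The Stretching Rule

**Lemma 1.** *Suppose that $b(s)$ lies in the domain of $A$ for all $s$, and define*
$$\Lambda(s)=A'(b(s))\Big(\frac{J(s)}{c(s)^2}-1\Big)\ge0.$$
*One SE iteration is*
$$a_k^+=A(b(s_k)),\qquad w_k^+=\int_{s_{k-1}}^{s_k}\Lambda(s)\,ds,\tag{3}$$
$$\sigma^+=\Big[A'(b)\Big(\frac{\mathsf E}{c^2}-\sigma\Big)+\frac{v_{\mathsf T}}{v_{\mathsf F}}\big(A(b)-bA'(b)\big)\Big]_{s=S}.\tag{4}$$
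*Inside each level, $d\Lambda/ds=\gamma_1L-\gamma_2$, where*
$$\gamma_1=\frac{2A'}{c^2}\Big(P-\frac{J^2}c\Big)-A''\Big(\frac J{c^2}-1\Big)^2>0,\qquad\gamma_2=\frac{A'T}{c^2}>0.\tag{5}$$

*Proof.* See Appendix A. ∎

An inactive level stays inactive and can be deleted. With one active level, (3)–(4) is the SE of VASP. With none, it is the SE of VAMP, which we write as $(a,\sigma)^+=\mathcal R(a,\sigma)$. A superscript $\circ$ marks quantities evaluated at $w=0$.

The function $\Lambda^\circ$ is the AT index of VAMP. We call $\Lambda(S)$ the *outer index*. In the linear stability analyses of [3] and [5], a value above one signals that the message vectors fail to converge, even when the SE does.

## III. Selection of Levels at the Onset of RSB

### A. Fixed Points and Their Stability

We cross the AT line by varying $v_{\mathsf F}$.

**Assumption 2 (AT point).** We have $\beta<\infty$. At $v_{\mathsf F}=v_*$, the map $\mathcal R$ has a fixed point $u_*$ in its domain, with $\Lambda^\circ(u_*)=1$ and with a Jacobian of spectral radius below one.

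Fix a norm on $\mathbb R^2$ in which this Jacobian is a contraction. For $v_{\mathsf F}$ near $v_*$, let $\bar u$ be the continuation of $u_*$ and put $\epsilon=\Lambda^\circ(\bar u)-1$. Let $\gamma$, $L_*$ and $J_*$ be the values of $\gamma_1$, $\gamma_2/\gamma_1$ and $J$ at the AT point. Define
$$\kappa_k=\gamma(L_k-L_*),\qquad\tau_k=\frac{L_*(1-L_k/\beta)}{L_k-L_*}\qquad(1\le k\le K).$$
Set $\tau_0=0$, $\tau_{K+1}=-1$ and $\pi_k=\tau_k-\tau_{k+1}$, so that $\sum_{k=0}^K\pi_k=1$.

A nonempty proper subset $I$ of $\{0,\dots,K\}$ is *admissible* if
$$\omega_k(I):=\frac{\mathbf 1_I(k)-\mathbf 1_I(k-1)}{\kappa_k}\ge0\qquad(1\le k\le K).$$
It will be the set of endpoints $s_k$ at which $\Lambda>1$. Write $\pi(I)=\sum_{k\in I}\pi_k$.

**Assumption 3 (Generic parameters).** The $L_k\ge0$ are fixed and differ from $L_*$, and $\pi(I)\ne1/2$ for every admissible $I$.

This excludes only a null set of parameters. Finally, introduce
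$$Z=\sum_k\Big(1-\frac{L_k}\beta\Big)w_k,\qquad u=(a,\sigma+Z),\qquad\eta_k=-\gamma L_*Z-\sum_{j>k}\kappa_jw_j\quad(0\le k\le K).$$

**Theorem 1.** *Under Assumptions 1–3 there are $C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $v_{\mathsf F}$ be sufficiently close to $v_*$, depending on $\delta$, with $\epsilon>0$. Put $U=\{|u-\bar u|\le\delta,\ w\ge0,\ S\le\delta\}$.*

*(a) The fixed points in $U$ are the unstable point $(\bar u,0)$ and one point $\mathcal P_I$ for each admissible $I$ with $\pi(I)>1/2$. The Jacobian at $\mathcal P_I$ has $|I|-1$ eigenvalues outside the unit circle and all others inside. With $r=1/(2\pi(I)-1)$, as $v_{\mathsf F}\to v_*$,*
$$w_k=2r\epsilon\,\omega_k(I)(1+o(1)),\qquad\Lambda(S)=1\pm r\epsilon+o(\epsilon),$$
$$\mathsf E=\mathsf E^\circ(\bar u)+\frac{J_*}{\gamma L_*}(\pm r-1)\epsilon+o(\epsilon).\tag{6}$$
*The upper sign applies if $K\in I$, and the lower sign otherwise.*

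*(b) Every orbit with $w\ne0$ that stays in $U$ converges to some $\mathcal P_I$. If all levels start active, $I$ contains no two consecutive indices. If initially $\eta_j-\eta_k>C\delta S$ for all $k\ne j$, then $I=\{j\}$.*

*(c) If $\pi(I)>1/2$ for all admissible $I$, every orbit starting in a smaller neighborhood of $(u_*,0)$ stays in $U$. That neighborhood does not depend on $v_{\mathsf F}$.*

*Proof.* See Appendix B. ∎

To leading order, $\Lambda(s_k)-1$ equals $\rho_k=\epsilon+\eta_k$, and the SE is the Lotka–Volterra system $\dot w_k=\frac12w_k(\rho_{k-1}+\rho_k)$. Since $\kappa_kw_k=\rho_k-\rho_{k-1}$, this system telescopes:
$$\frac d{dt}(\rho_i-\rho_j)=\tfrac12(\rho_i^2-\rho_j^2).\tag{7}$$
The order of the $\rho_k$ is therefore preserved, and the largest separates from the rest. Only the levels adjacent to it survive.

### B. Consequences for the Choice of Parameters

We call a fixed point *stable* if all eigenvalues of its Jacobian lie inside the unit circle.

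**Corollary 1.** *In the setting of Theorem 1, the following hold.*

1. *A stable fixed point in $U$ has at most two active levels. If it has two, they are $j$ and $j+1$ with $L_j>L_*>L_{j+1}$.*
2. *If $L_1\le\dots\le L_K$, a stable fixed point in $U$ has exactly one active level. It is a fixed point of VASP's SE with parameter $L_1<L_*$ or with parameter $L_K>L_*$.*
3. *Suppose $L_*<\beta\le L_k$ for all $k$. An orbit that starts with all levels active and stays in $U$ retains only level $K$. Its limit has outer index above one, and has a larger MSE than VAMP if $L_K>\beta$.*
4. *Suppose $L_*<\beta$ and $L_k\le\beta$ for all $k$. Then part (c) applies. No $\mathcal P_I$ improves on VAMP's MSE by more than $2J_*\epsilon/(\gamma L_*)+o(\epsilon)$, and $K=1$, $L_1=0$ attains this value. If also $L_1>\dots>L_K$ and $L_1>L_*>L_K$, every orbit in part (c) that starts with all levels active retains exactly two.*

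*Proof.* Stability forces $I=\{j\}$. For $0<j<K$, this set is admissible exactly when $L_j>L_*>L_{j+1}$. The sets $\{0\}$ and $\{K\}$ require $L_1<L_*$ and $L_K>L_*$, respectively. This proves 1 and 2.

In 3, the admissible sets have the form $\{i,\dots,K\}$, so part (b) gives $I=\{K\}$. If $L_K>\beta$, then $\pi_K=1+\tau_K<1$, so $r>1$ in (6).

In 4, a maximal run $\{i,\dots,j\}$ of an admissible set contributes $\tau_i-\tau_{j+1}$ to $\pi(I)$, with $\tau_i\ge0$ and $\tau_{j+1}\le-1$. Hence $\pi(I)\ge1$ and $r\le1$. For $K=1$ and $L_1=0$ we have $I=\{0\}$ and $r=1$. For decreasing parameters, the admissible sets are intervals containing the index $j$ with $L_j>L_*>L_{j+1}$. Part (b) then gives $I=\{j\}$. ∎

## IV. Application to MIMO Detection

### A. Finite Temperature

The hypotheses of Section III hold for BPSK with underestimated noise.

**Proposition 1.** *Let $p=q$ be uniform on $\{\pm1\}$, let $\beta=1$, and let $\lambda$ satisfy Assumption 1. Fix parameters $L_k\ge0$, none equal to $1/2$. For all small $v_{\mathsf T}>0$ there is $v_*<v_{\mathsf T}$ at which Assumptions 2 and 3 and the hypothesis of Theorem 1(c) hold, with $\epsilon>0$ just below $v_*$. Moreover, $L_*\to1/2$ as $v_{\mathsf T}\to0$.*

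*Proof.* See Appendix C. ∎

For positive integers $L_k$, as in [1], item 3 of Corollary 1 applies. Only the last level survives, and $r\to2L_K-1$ as $v_{\mathsf T}\to0$.

### B. MAP Detection

For MAP detection with few errors, it is the first level that survives. The following criterion allows any $p$ and $\lambda$ satisfying Assumption 1. Let $n_s$ be the even part of the density of $h_s$.

**Lemma 2.** *Let $\beta=\infty$, $0\le L_k\le\bar L$ and $a_K\ge0$. Suppose that for some $m,\bar n>0$ and all $h$,*
$$0.999\,\bar n\,(1-m^2h^2/2)\le n_S(h)\le\bar n\cosh(mh),$$
*and that*
$$\bar L\sqrt S\le0.188,\qquad m\sqrt S\le0.047,\qquad a_0\bar n\le0.00116,\qquad\bar n\sqrt S\le10^{-4}.$$
*Then $w_1^+>0$ and*
$$\frac{w_2^++\dots+w_K^+}{w_1^+}\le0.94\,\frac{w_2+\dots+w_K}{w_1}.\tag{8}$$

**Theorem 2.** *Under Assumption 1, let $\beta=\infty$, $v_{\mathsf T}=v_{\mathsf F}=0.1$ and $p(x_0)\propto\exp(-(|x_0|-1)^2/0.02)$. Suppose $\mathbb E\lambda=2$ and $\operatorname{Var}\lambda\le3.53$. For any $K$ and any $L_k\in[0,4]$, the region*
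$$\mathcal B=\{19.95\le a_K\le a_0\le20,\quad19.9\le\sigma\le23.7,\quad w_1>0,\quad\sqrt S\le0.047\}$$
*is invariant under the SE. On $\mathcal B$ we have $\mathsf E\le0.0104$, and (8) holds. Along every orbit in $\mathcal B$, the widths $w_2,\dots,w_K$ tend to zero geometrically, while $w_1$ stays bounded away from zero.*

*Proof of Lemma 2 and Theorem 2.* See Appendix D. ∎

The experiments of [1] use this prior, these noise variances and measurement ratio two. With Kronecker correlation $\rho$, their spectrum has mean $2$ and variance $2+8\rho^2/(1-\rho^2)$. Both reported cases, $\rho=0$ and $\rho=0.4$, are covered. Thus, in $\mathcal B$, the two-step SE with $(L_1,L_2)=(2,4)$ reduces in the limit to that of VASP with parameter $2$.

## V. Conclusion

In both regimes studied here, the SE of KVASP with nested blocks keeps one level at a stable fixed point, however large $K$ is. Near the AT line, reversing the order of the parameters allows two levels, and no fixed generic choice allows three.

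These results do not bound the order of RSB of the posterior. They also leave out parameters tuned to approach $L_*$ as $\epsilon\to0$, which is where the equilibrium solutions of [9] lie. Non-Gaussian likelihoods, strong RSB at low signal-to-noise ratio, and entry into $U$ or $\mathcal B$ from arbitrary initial conditions are not treated.

## Appendix A: Proof of Lemma 1

Line numbers refer to [1, Algo. 3]. As printed, Lines 9 and 26 list the variance increments in reverse order. We read this as a misprint and use the order imposed by the survey covariance and the moment matching of [1, Sec. III].

Put $h=a_km_{\mathsf x,k}$ in the nested averages of [1, Tab. I] and complete the squares. The $k$-th average becomes a Gaussian step of variance $w_k$, tilted by $\exp(L_k\phi(s_{k-1},\cdot))$. By the Cole–Hopf transform, this is the transition of our diffusion across level $k$.

In the time $t=S-s$, Itô's formula gives
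$$d\phi'=\phi''\,dB,\qquad d\phi''=-L\phi''^2\,dt+\phi'''\,dB.$$
Therefore
$$\frac d{ds}\mathbb E\phi'^2=-J,\qquad\frac{dc}{ds}=LJ,\qquad\frac{dJ}{ds}=2LP-T.\tag{9}$$
The matched variances are $c(0)$ at level zero and $\int_{s_{k-1}}^{s_k}J$ at level $k$. By (9), Lines 27–28 return $c(s_k)$. For $\beta=\infty$ these identities hold by passage to the limit, and $J$ is integrable because $\int_0^sJ=1-\mathbb E\phi'^2$.

Let $b_k$ be the precision of the message leaving the denoiser. Lines 29–31 give
$$b_k=b(s_k),\qquad C_{\mathsf x}(\hat D_{2\mathsf x}-b_K)^2+\hat F_{2\mathsf x}=\mathsf E/c(S)^2-\sigma.$$
For the Gaussian likelihood, Lines 12–14 give $\mathtt c^-_{\mathsf z,k}=v_{\mathsf F}$, $\hat D_{2\mathsf z}=1/v_{\mathsf F}$ and $\hat F_{2\mathsf z}=v_{\mathsf T}/v_{\mathsf F}^2$.

Write $G_j=\mathbb E(b+\lambda/v_{\mathsf F})^{-j}$, so that $A'=G_2/G_1^2-1$. Lines 15–20 become $a_k^+=A(b_k)$, $\hat D_{1\mathsf x}^+=a_K^+$ and
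$$\sigma^+=A'(b_K)\big[C_{\mathsf x}(\hat D_{2\mathsf x}-b_K)^2+\hat F_{2\mathsf x}\big]+\frac{v_{\mathsf T}}{v_{\mathsf F}}\big(A(b_K)-b_KA'(b_K)\big).$$
This proves (4). The identity $\hat D_{1\mathsf x}=a_K$ holds after every linear step, which justifies the stated law of $h_S$.

By (9), $db/ds=-L(J/c^2-1)$, so $dA(b(s))/ds=-L\Lambda$. Integration over level $k$ proves (3), and differentiation of $\Lambda$ gives (5).

Finally, $\phi''$ is positive and integrable, hence not constant, and $h_s$ has full support. Thus $T>0$, and the Cauchy–Schwarz inequality gives $J>c^2$ and $Pc>J^2$. ∎

## Appendix B: Proof of Theorem 1

Assume $|v_{\mathsf F}-v_*|\le\delta$ and $\epsilon\le\delta^2$, and put $z=|u-\bar u|$. Constants do not depend on $\delta$, $v_{\mathsf F}$ or the orbit. The letter $\nu$ denotes a small positive constant.

**Step 1: Normal form.** By (3), $w_k^+=w_kg_k$, where $g_k=\int_0^1\Lambda(s_{k-1}+tw_k)\,dt$. Since $q$ has bounded support, all derivatives of $\phi$ in $h$, $a$ and $w$ are bounded in $h$. Those in $w$ are computed from (1). Hence $u^+$, $g_k$ and $\mathsf E$ are smooth in $(u,w,v_{\mathsf F})$, up to the faces $w_k=0$.

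Let $\psi$ be the initial function in (1), with $a$ in place of $a_0$. We have $\partial_a\psi=-\frac12(\psi''/\beta+\psi'^2)$ and $a_0-a=\sum_kL_kw_k$. Thus
$$\phi(S,\cdot)=\psi+\tfrac12Z\psi''+O(S^2),$$
and the same expansion holds after differentiation in $h$.

Adding $Z$ to $\sigma$ changes $\mathbb EF(h_S)$ by $\frac12Z\,\mathbb EF''+O(S^2)$. Comparing the two expansions, we find at $s=S$, up to $O(S^2)$,
$$c=c^\circ(u),\qquad J=J^\circ(u)-TZ,\qquad\mathsf E=\mathsf E^\circ(u)-JZ.\tag{10}$$
To the same accuracy, Lemma 1 now gives
$$a^+=\mathcal R_1(u),\quad\sigma^+=\mathcal R_2(u)-\Lambda^\circ(u)Z,\quad Z^+=\Lambda^\circ(u)Z,\quad\Lambda(S)=\Lambda^\circ(u)-\gamma_2Z.$$
On level $k$, the slope of $\Lambda$ is $\kappa_k+O(\delta)$. Hence $\Lambda(s_k)=\Lambda^\circ(u)+\eta_k+O(\delta S)$, and
$$u^+=\mathcal R(u)+O(S^2),\qquad g_k=\Lambda^\circ(u)+\tfrac12(\eta_{k-1}+\eta_k)+O(\delta S).\tag{11}$$
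By smoothness, the $w$-derivatives of the two remainders are $O(S)$ and $O(\delta)$, respectively.

**Step 2: Size and shape.** We have $\eta_k-\eta_{k-1}=\kappa_kw_k$, and summation by parts gives $\pi\cdot\eta=0$. So $w\mapsto\eta$ is a linear bijection from $\mathbb R^K$ onto this hyperplane. For $w\ne0$ put
$$\Delta=\max_k\eta_k-\min_k\eta_k,\qquad\theta_k=\frac{\eta_k-\min_j\eta_j}\Delta.$$
Then $\Delta$ is comparable to $S$, and $\min_k\eta_k=-\Delta\,\pi\cdot\theta$.

Let $\Psi(x)=\Lambda^\circ(u)x+x^2/2$. Multiplying $g_k$ by $\kappa_kw_k$ and summing over consecutive levels gives
$$\eta_i^+-\eta_j^+=\Psi(\eta_i)-\Psi(\eta_j)+O(\delta\Delta^2).$$
Since $\Psi$ is increasing near zero and $\Lambda^\circ(u)=1+\epsilon+O(z)$, we obtain
$$\Delta^+/\Delta=1+\epsilon+\Delta\big(\tfrac12-\pi\cdot\theta\big)+O(z+\delta\Delta),\tag{12}$$
$$\theta_k^+=\theta_k-\tfrac12\Delta\,\theta_k(1-\theta_k)+O(\delta\Delta).\tag{13}$$
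The first equation in (11) also gives
$$z^+\le(1-\nu)z+O(\Delta^2).\tag{14}$$

**Step 3: Localization.** Consider an orbit with $w\ne0$ that stays in $U$. By (12) and (14),
$$z^+/\Delta^+\le(1-\nu/2)\,z/\Delta+O(\delta).$$
So eventually $z=O(\delta\Delta)$, and then $\Delta^+/\Delta=1+\epsilon+O(\Delta)$. Hence $\Delta$ does not tend to zero, and its sum over time diverges.

By (13) there is $C_0$ such that $\theta_k$ drops by at least $\delta\Delta$ whenever it lies in $[C_0\delta,1-C_0\delta]$. It never rises by more than $C_0\delta$ in one step. Thus, once $\theta_k\le1-C_0\delta$, it eventually remains in $[0,2C_0\delta]$.

Let $I$ consist of the indices with $\theta_k>1-C_0\delta$ at all times. Eventually $\theta=\mathbf 1_I+O(\delta)$. The set $I$ is admissible, because $\max\theta=1$, $\min\theta=0$ and $w\ge0$. For large $C$, the margin condition in part (b) forces $I=\{j\}$.

Equation (12) now reads
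$$\Delta^+/\Delta=1+\epsilon-\Delta\big(\pi(I)-\tfrac12+O(\delta)\big).$$
If $\pi(I)<1/2$, then $\Delta$ grows geometrically and the orbit leaves $U$. So $\pi(I)>1/2$. Comparison with two logistic maps, both increasing on the relevant range, gives $\Delta=2r\epsilon(1+O(\delta))$ eventually. Writing $\omega=\omega(I)$, we conclude that the orbit eventually remains in the convex set
$$B_I=\{w\ge0,\quad z\le C_1\delta\epsilon,\quad|w-2r\epsilon\omega|\le C_1\delta\epsilon\}.$$

**Step 4: Existence of $\mathcal P_I$.** Let $I$ be admissible with $\pi(I)>1/2$. Consider the vector field
$$\dot w_k=w_k\big(1+\tfrac12(\eta_{k-1}+\eta_k)\big).$$
It satisfies (7) with $\rho_k=1+\eta_k$. At $w=2r\omega$ we have $\rho_k=r$ on $I$ and $\rho_k=-r$ off $I$, so this point is an equilibrium. Let $\mathcal N$ be the Jacobian there.

By (7), the form $\eta_i-\eta_j$ is a left eigenvector of $\mathcal N$ with eigenvalue $r$ if $i,j\in I$, and with eigenvalue $-r$ if $i,j\notin I$. These forms span a space of dimension $K-1$, and their common kernel is the line through $\omega$. On that line the field is logistic, with eigenvalue $-1$. Hence $\mathcal N$ has $|I|-1$ positive eigenvalues, and all the others are negative.

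Set $w_k=0$ where $\omega_k=0$, and solve $u^+=u$ together with $g_k=1$ for the remaining $k$. At $(u_*,0)$ and $v_{\mathsf F}=v_*$, this system has a block triangular Jacobian with diagonal blocks $D\mathcal R-\mathrm{Id}$ and $(\partial g_k/\partial w_j)$. The latter is invertible: after its rows are multiplied by $2r\omega_k$, it is a diagonal block of the block triangular matrix $\mathcal N$.

At $(\bar u,0)$ the residual is zero in the $u$-equations and $\epsilon$ in the others. Extend the functions smoothly across the faces and apply the implicit function theorem. By (11), the solution $\mathcal P_I$ has $z=O(\epsilon^2)$ and $w=2r\epsilon\omega+o(\epsilon)$, so it lies in $B_I$. There $\eta_K=-\gamma L_*Z=(\pm r-1)\epsilon+o(\epsilon)$. Step 1, with $\delta$ taken arbitrarily small, gives the expansions in part (a).

**Step 5: Convergence and stability.** In the variables $\zeta=(u-\bar u)/\sqrt\epsilon$ and $w$, the Jacobian of the SE on $B_I$ is
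$$\begin{pmatrix}D\mathcal R(u_*)+O(\delta)&O(\epsilon^{1/2})\\O(\epsilon^{3/2})&\mathrm{Id}+\epsilon\mathcal N+O(\delta\epsilon)\end{pmatrix}.$$
Two eigenvalues are close to those of $D\mathcal R(u_*)$. Taking the Schur complement shows that the others are $1+\epsilon x$, with the values $x$ close to the eigenvalues of $\mathcal N$. This gives the count in part (a). The point $(\bar u,0)$ has the eigenvalue $1+\epsilon$.

Choose adapted Euclidean norms on the stable and unstable subspaces of $\mathcal N$. For two points of $B_I$, let $X$ be the norm of the unstable part of their difference. Let $Y$ be the larger of the norms of its stable part and its $\zeta$ part. Since $B_I$ is convex, for small $\delta$,
$$X^+\ge(1+2\nu\epsilon)X-\nu\epsilon\max(X,Y),\qquad Y^+\le(1-\nu\epsilon)\max(X,Y).$$
If $X>Y$ at some time, this inequality persists and $X$ grows geometrically. That is impossible for two orbits remaining in $B_I$. Hence $X\le Y$ throughout, and $Y\to0$.

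Every orbit remaining in $B_I$ therefore converges to $\mathcal P_I$. Applying Step 3 to constant orbits shows that there are no other fixed points with $w\ne0$. For $w=0$, uniqueness follows from (14).

If $k-1,k\in I$, then at $\mathcal P_I$ we have $w_k=0$ and $g_k=1+r\epsilon+o(\epsilon)>1$. Positive widths stay positive in $U$, so an orbit with $w_k>0$ cannot converge to this point. Parts (a) and (b) follow.

**Step 6: Trapping.** The possible shapes $\theta$ form a compact set. On it, $\sum_k\theta_k(1-\theta_k)$ vanishes only at indicators of admissible sets. Under the hypothesis of part (c), we have $\frac12-\pi\cdot\theta<0$ at all these points. So for some large $C_2$,
$$\tfrac12-\pi\cdot\theta-\tfrac12C_2\sum_k\theta_k(1-\theta_k)\le-2\nu$$
for every shape.

Put $W=\Delta\exp(C_2\sum_k\theta_k)$, with $W=0$ at $w=0$. Equations (12) and (13) give
$$W^+\le W\exp\big(\epsilon+O(z)-\nu\Delta\big).$$
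For small $d$ and $\epsilon\le d^{3/2}$, the set $\{W\le d,\ z\le d^{3/2}\}$ lies in $U$ and is invariant. Indeed, (14) preserves the bound on $z$. If $W\le d/2$, then $W^+\le d$, and if $W\ge d/2$, the exponent is negative. This proves part (c). ∎

## Appendix C: Proof of Proposition 1

Put $m_1=\mathbb E\lambda$ and $m_2=\operatorname{Var}\lambda$. By (2), $A(b)=v_{\mathsf F}^{-1}\mathcal A(1/(v_{\mathsf F}b))$. The function $\mathcal A$ does not depend on $v_{\mathsf F}$ and is analytic near zero, with $\mathcal A(0)=m_1$ and $\mathcal A'(0)=-m_2$.

Use the coordinates $\hat a=v_{\mathsf F}a$ and $t=\sigma/a^2$. Put $\chi=ac$ and $x=\chi/(\hat a(1-\chi))$. Then $\mathcal R$ becomes
$$\hat a^+=\mathcal A(x),\qquad t^+=\frac1{\mathcal A(x)^2}\Big[v_{\mathsf T}\big(\mathcal A(x)+x\mathcal A'(x)\big)-\mathcal A'(x)\frac{\mathsf E-t\chi^2}{(1-\chi)^2}\Big].$$
Here $\chi=\mathbb E[a\operatorname{sech}^2(aY)]$ and $\mathsf E=\mathbb E(1-\tanh aY)^2$, with $Y=1+\sqrt t\,\xi$.

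Let $0<v_{\mathsf F}\le v_{\mathsf T}^2$, and consider the box where $\hat a/m_1$ and $m_1t/v_{\mathsf T}$ lie in $[1/2,3/2]$. Split the two integrals at $Y=1/2$. Below this point the Gaussian density is exponentially small, and above it the integrands are. Thus $\chi$, $\mathsf E$ and their first derivatives in $(\hat a,t)$ are $O(e^{-\nu/v_{\mathsf T}})$, uniformly in $v_{\mathsf F}$. For small $v_{\mathsf T}$, the map is a contraction of the box into itself, and its fixed point depends continuously on $v_{\mathsf F}$.

Let $n$ be the density of $Y$ at zero. The density of $aY$ is
$$\frac na\exp\Big(\frac h{at}-\frac{h^2}{2a^2t}\Big),$$
and $at\to\infty$ uniformly as $v_{\mathsf T}\to0$. Dominated convergence gives
$$(c,J,P,T)\sim\frac na\Big(2,\ \frac43,\ \frac{16}{15},\ \frac{16}{15}\Big).$$
Also $b\sim1/c$, $A'\sim m_2/(v_{\mathsf F}b)^2$ and $A''\sim-2A'/b$. Substitution in Lemma 1 yields, at the fixed point,
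$$\Lambda^\circ\sim\frac{4m_2n}{3m_1v_{\mathsf F}},\qquad\frac{\gamma_2}{\gamma_1}\sim\frac T{2P}\to\frac12.$$
For fixed small $v_{\mathsf T}$, the index diverges as $v_{\mathsf F}\to0$ and is below one at $v_{\mathsf F}=v_{\mathsf T}^2$. Take $v_*$ to be the smallest value at which it equals one.

Finally, $\tau_k\to(1-L_k)/(2L_k-1)$. This limit exceeds $-1/2$ if $L_k>1/2$, and is at most $-1$ if $L_k<1/2$. For small $v_{\mathsf T}$, each maximal run of an admissible set therefore contributes more than $1/2$ to $\pi(I)$. ∎

## Appendix D: Estimates for MAP Detection

### A. Proof of Lemma 2

**Bounds on the denoiser.** The function $f=\phi'$ is odd and increasing. It solves $\partial_sf=\frac12f''+Lff'$ with $f(0,\cdot)=\operatorname{sgn}$.

Apply the maximum principle on $h\ge0$ with initial data $\tanh\beta h$, and let $\beta\to\infty$. Since $f''$ solves a homogeneous linear parabolic equation and vanishes at $h=0$, the function $f$ is concave on $h\ge0$. Since $ff'\ge0$ there, $f$ increases with $L(\cdot)$ there.

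For constant $L$, with $z=h/\sqrt s$ and $l=L\sqrt s$, the solution is
$$f=\tanh\Big(lz+\frac12\log\frac{\Phi(l+z)}{\Phi(l-z)}\Big).$$
Comparison with $l=0.188$ gives
$$f'(s,h)\le f'(s,0)\le\frac{l+\Phi'(l)/\Phi(l)}{\sqrt s}\le\frac{0.871}{\sqrt s}.\tag{15}$$
For $h\ge0$ we also have
$$2\Phi(z)-1\le f\le2\Phi(z+0.188)-1.$$
The lower bound is the case $L=0$. The upper bound holds because $f(s,h)=\mathbb E[\operatorname{sgn}h_0\mid h_s=h]$ and the drift is at most $\bar L$. With $\Omega(z)=4\Phi(z)\Phi(-z)$, it follows that
$$\Omega(|z|+0.188)\le1-f^2\le\Omega(z)\le e^{-z^2/2},\qquad\int\Omega=\frac4{\sqrt\pi}.\tag{16}$$

**Upper bounds.** The lower bound on $f$ says that the probability density $f'(S,\cdot)/2$ is more concentrated at zero than a Gaussian of variance $S$. Since $c$ is nondecreasing by (9),
$$c(s)\le c(S)\le2\bar ne^{m^2S/2}\le2.003\,\bar n.\tag{17}$$
By (15), $J(s)\le0.871\,c(s)/\sqrt s$. Together with (16), this gives
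$$\int_{w_1}^SJ\le3.49\,\bar n(\sqrt S-\sqrt{w_1}),\qquad\int_0^SJ=\int n_S(1-f^2)\,dh\le2.26\,\bar n\sqrt S.\tag{18}$$

**Lower bound.** Put $y=\sqrt{w_1/S}$. The density satisfies $\partial_sn+\frac12n''-Lfn'-Lf'n=0$. By the Feynman–Kac formula,
$$n_{w_1}(h)=\mathbb E\Big[n_S(Y_S)\exp\Big(-\int_{w_1}^SLf'(s,Y_s)\,ds\Big)\Big],$$
where $dY=-Lf\,ds+dB$ and $Y_{w_1}=h$.

The drift points toward zero, so $\mathbb EY_S^2\le h^2+S$. By (15), the integral in the exponent is at most $(1-y)/2$. Using (16), we get
$$\int_0^{w_1}J=\int n_{w_1}(1-f^2)\,dh\ge0.999\,\bar n\sqrt{w_1}\,e^{-(1-y)/2}\Big(\frac4{\sqrt\pi}-0.376-\sqrt{2\pi}\,m^2S\Big).$$
By (17), $\int_0^{w_1}c^2\le4.1\cdot10^{-4}\,\bar n\sqrt{w_1}$. Therefore
$$\int_0^{w_1}(J-c^2)\ge1.87\,\bar n\sqrt{w_1}\,e^{-(1-y)/2}.\tag{19}$$

**The spectral factor.** We have $0\le a(s)c(s)\le0.0024$, so $b(s)>0$. By (2),
$$M(s)\le\frac{A'(b(s))}{c(s)^2}\le1.005\,M(s),\qquad M(s)=\int\frac{\mu(dt)}{(1+c(s)t)^2}.\tag{20}$$
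The function $M$ is positive and nonincreasing. Combining (3) with (18)–(20) gives
$$\frac{S^+-w_1^+}{w_1^+}\le1.88\,\frac{1-y}y\,e^{(1-y)/2}=1.88\,\frac{y\,e^{(1-y)/2}}{1+y}\cdot\frac{S-w_1}{w_1}.$$
The function $ye^{(1-y)/2}/(1+y)$ increases on $(0,1]$ to the value $1/2$. This proves (8). ∎

### B. Proof of Theorem 2

The prior is within $L^1$ distance $2\Phi(-10)$ of the equal mixture of two Gaussians with means $\pm1$ and variance $0.01$. On $\mathcal B$, the density $n_S$ is therefore within $10^{-23}$ of $\hat n\,e^{-h^2/(2V)}\cosh(ah/V)$, where
$$V=\sigma+0.01a^2\in[23.8,27.7],\qquad\hat n=\frac{e^{-a^2/(2V)}}{\sqrt{2\pi V}}\in[10^{-5},\,5.76\cdot10^{-5}].$$
Lemma 2 applies with $\bar L=4$, $m=1$ and $\bar n=\hat n+10^{-23}\le5.8\cdot10^{-5}$.

To bound the error, use
$$(x_0-f)^2\le(|x_0|-1)^2+2|x_0|(1-f\operatorname{sgn}x_0).$$
For $h\ge0.3$ we have $1-f(S,h)\le2\Phi(-6)$. The event $\{h_S\operatorname{sgn}x_0<0.3\}$ has probability at most $\Phi(-19.65/\sqrt{27.7})<9.5\cdot10^{-5}$, and it is negatively correlated with $|x_0|$. Since $\mathbb E(|x_0|-1)^2\le0.01$ and $\mathbb E|x_0|\le1.001$,
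$$\mathsf E\le0.01+4.004\big(9.5\cdot10^{-5}+\Phi(-6)\big)<0.0104.$$

It remains to check invariance. The mass of $\mu$ is at most $353$, and (17) gives $1/b\le1.17\cdot10^{-4}$. By (2),
$$19.95\le A(b)\le20,\qquad19.9\le A(b)-bA'(b)\le20.$$
The first bound keeps every $a_k^+$ in range.

Gaussian integration by parts gives $\sqrt\sigma\,c(S)=\mathbb E[\xi(f-x_0)]\le\sqrt{\mathsf E}$. Hence the first term of (4) is nonnegative. By (20), it is at most $1.005\cdot353\cdot0.0104<3.7$. Thus $19.9\le\sigma^+\le23.7$.

By (18) and (20),
$$S^+\le1.005\cdot353\cdot2.26\,\bar n\sqrt S\le0.047\sqrt S\le0.047^2.$$
Finally, $M$ and $\bar n$ are bounded below on $\mathcal B$, so (19) gives $w_1^+\ge\nu\sqrt{w_1}$ for some $\nu>0$. Hence $\mathcal B$ is invariant and $w_1$ stays away from zero. Iterating (8) completes the proof. ∎

## References

[1] Q. Chen, H. Zhang, and H. Zhu, "K-step vector approximate survey propagation," arXiv:2410.20902, 2024.

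[2] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[3] T. Takahashi and Y. Kabashima, "Macroscopic analysis of vector approximate message passing in a model mismatch setting," arXiv:2001.02824, 2020.

[4] J. R. L. de Almeida and D. J. Thouless, "Stability of the Sherrington–Kirkpatrick solution of a spin glass model," *J. Phys. A*, vol. 11, 1978.

[5] F. Antenucci, F. Krzakala, P. Urbani, and L. Zdeborová, "Approximate survey propagation for statistical inference," *J. Stat. Mech.*, 2019.

[6] C. Lucibello, L. Saglietti, and Y. Lu, "Generalized approximate survey propagation for high-dimensional estimation," in *Proc. ICML*, 2019.

[7] Q. Chen, H. Zhang, and H. Zhu, "Vector approximate survey propagation," arXiv:2311.05111, 2023.

[8] V. Janiš, "Stability of solutions of the Sherrington–Kirkpatrick model with respect to replications of the phase space," arXiv:cond-mat/0312527, 2003.

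[9] V. Janiš, A. Klíč, and M. Ringel, "Replica-symmetry breaking: discrete and continuous schemes in the Sherrington–Kirkpatrick model," arXiv:0711.3384, 2007.

[10] J. Höller and N. Read, "One-step replica-symmetry-breaking phase below the de Almeida–Thouless line in low-dimensional spin glasses," arXiv:1909.03284, 2019.

[11] A. Auffinger and W.-K. Chen, "On properties of Parisi measures," *Probab. Theory Relat. Fields*, vol. 161, 2015.

[12] T. E. Kouloukas, G. R. W. Quispel, and P. Vanhaecke, "Liouville integrability and superintegrability of a generalized Lotka–Volterra system and its Kahan discretization," arXiv:1601.05006, 2016.

[13] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, "Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action," *Chaos*, vol. 19, 2009.

[14] H. Maassen, "Addition of freely independent random variables," *J. Funct. Anal.*, vol. 106, 1992.
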